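# On finding an Embedded Bayesian Tree for an arbitrary probability model

Claude

*Autonomous unpublished manuscript*

## Abstract

Geiger, Paz and Pearl showed how to recover a tree-structured network with hidden variables from a distribution that is strictly positive and has no accidental marginal independencies. We show that neither assumption is needed. For every distribution on $n$ variables, $O(n^2\log n)$ independence tests and polynomial time suffice to decide whether some forest of directed and bidirected edges represents it. If one does, the same algorithm finds one with the fewest hidden variables. In particular, it finds a polytree whenever one exists, with no bound on the number of parents. In contrast, deciding whether a polytree with a prescribed bound on the number of parents exists can require $2^{(n-1)/3}$ tests and is NP-hard, even when some polytree is known to represent the distribution.

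## 1 Introduction

A Bayesian network makes a one-sided claim about a distribution: each independence displayed by the graph is true [Pe88]. A graph with this property is called an *I-map*. Algorithms that construct networks from independence tests usually rely on part of the converse claim as well. The converse fails in many ordinary situations, for instance when some variables are functions of others, or when two causes have an effect only in combination.

Geiger, Paz and Pearl [GPP94] studied *embedded* Bayesian networks, in which a bidirected edge stands for a hidden common cause of its endpoints. They proved that checking a given network can take exponentially many tests, and that checking a tree takes polynomially many. They also gave an algorithm that finds such a tree with $O(n^2)$ tests under two assumptions. The distribution must be strictly positive. It must also be *well represented*, meaning that any two variables joined by a trail without colliders are marginally dependent.

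Their algorithm needs both assumptions. If $c$ is a noisy exclusive-or of two fair bits $a$ and $b$, then all three pairs are independent and every edge is deleted, although $a\to c\leftarrow b$ is an I-map. Every edge is also deleted when the three variables are copies of one bit. These examples have I-maps with different skeletons, so there is no longer a single skeleton to recover. Yet their procedure for *checking* a tree uses neither assumption. We ask whether *finding* a tree is just as tractable when nothing at all is assumed.

Our main result (Theorem 3) is that it is, at the cost of one logarithmic factor in the number of tests. The tree we find has the least possible number of bidirected edges. The proof uses only the semi-graphoid axioms.

To our knowledge the result is new even without hidden variables, that is, for polytrees. The algorithm of Chow and Liu [CL68] needs no assumption but allows only one parent per vertex. Polynomial algorithms for polytrees assume a form of faithfulness [RP87, GPP90, WGTAB24], conditions on entropies [GA21], or a known skeleton together with a bound on the number of parents [CYBC24]. The more recent of these works also give finite-sample guarantees, which we do not. Finding the polytree of maximum likelihood is NP-hard [Da99], and exact algorithms take exponential time even with a bounded number of parents [HSS26]. Finding a Bayesian network with the fewest parameters is NP-hard even when independence tests are free [CHM04].

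We borrow two ideas. Computing the finest independent partition left by each candidate separator is a method from the learning of undirected models [NB04, CG07]. Learning by recursive removal of vertices has been used under faithfulness [AMGK21]. Our new ingredient is a testable condition under which a problem can be split at a vertex, whatever role that vertex plays in the unknown tree, together with an exact account of the hidden variables that the split costs.

On the negative side, we show that the number of parents cannot be minimized in the same way. Requiring at most $k$ parents per vertex raises the number of tests to at least $((n-1)/k-2)^k$ (Theorem 4).

## 2 Preliminaries

Let $U$ be a set of $n$ variables. We write $XY$ for $X\cup Y$, $X-Y$ for $X\setminus Y$, and $x$ for $\{x\}$. For disjoint $X,Y,Z\subseteq U$, the statement $I(X,Z,Y)$ says that $X$ and $Y$ are independent given $Z$. It is true by convention when $X$ or $Y$ is empty. We abbreviate $I(X,\emptyset,Y)$ to $X\perp Y$.

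A *model* $M$ over $U$ is a set of statements closed under the semi-graphoid axioms (such a set is called a graphoid in [GPP94]):

Symmetry
$$I(X,Z,Y)\Rightarrow I(Y,Z,X)\tag{1}$$

Decomposition
$$I(X,Z,YW)\Rightarrow I(X,Z,Y)\tag{2}$$

Weak-union
$$I(X,Z,YW)\Rightarrow I(X,ZW,Y)\tag{3}$$

Contraction
$$I(X,Z,Y)\ \&\ I(X,ZY,W)\Rightarrow I(X,Z,YW)\tag{4}$$

The statements that hold in any probability distribution form a model. A *test* asks whether one statement belongs to $M$. We use Symmetry and Decomposition without mention, and we need two derived rules:

Mixing
$$I(X,Z,Y)\ \&\ I(XY,Z,W)\Rightarrow I(X,Z,YW)\tag{5}$$

Absorption (for $XYZ\subseteq Ap$ and $p\in YZ$)
$$I(X,Z,Y)\ \&\ I(A,p,W)\Rightarrow I(X,Z,YW)\tag{6}$$

In both rules the second premise gives $I(X,ZY,W)$ by Weak-union, and Contraction gives the conclusion.

A set $A\subseteq W$ is a *factor of $W$ given $Z$* if $I(A,Z,W-A)$. For fixed $Z$, Mixing and Decomposition yield two facts.

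* **(F1)** A factor of a factor of $W$ is a factor of $W$.
* **(F2)** If $A$ is a factor of $W$ and $W'\subseteq W$, then $A\cap W'$ is a factor of $W'$.

Hence the factors of $W$ are closed under intersection. They are also closed under complement, and therefore under union. The minimal nonempty factors partition $W$ and are called its *components given $Z$*. When $Z$ is not mentioned, it is empty. A set with a single component is *connected*; this word will always refer to $M$ and never to a graph. By (F1), components are connected.

Disjoint sets are *mutually independent* if each is a factor of their union. This property survives merging sets, shrinking them, and splitting one of them into factors. By (F1) and induction, it holds whenever each set in some ordering is independent of the union of the earlier ones.

**Lemma 1** *The components of $W$ given $Z$ can be found with $O(n\log n)$ tests.*

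**Proof.** All factors in this proof are given $Z$. Insert the elements of $W$ one at a time. Suppose that the components of $W'$ are known and $w$ is inserted. Call an old component *stable* if it is a factor of $W'w$. By (F1) and (F2), a subset of $W'$ is a factor of $W'w$ if and only if it is a union of stable components. So the stable components persist, and the others merge with $w$.

Moreover, one test decides whether a given family of old components is entirely stable. Binary search thus finds each unstable component with $O(\log n)$ tests, and one more test confirms that none is left. Each insertion creates one component, so at most $n$ unstable components are found in all. □

An *E-forest* is a graph with directed edges $a\to b$ and bidirected edges $a\leftrightarrow b$ whose skeleton is a forest. It is an *E-tree* if the skeleton is a tree, and a *polytree* if it has no bidirected edge. A *trail* is a path in the skeleton. An interior vertex of a trail is a *collider* (a sink in [GPP94]) if both of its edges on the trail have an arrowhead at it. A trail is *blocked* by $Z$ if some interior non-collider is in $Z$, or some collider is outside $Z$ and has no descendant in $Z$.

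For an E-forest $T$, let $M(T)$ consist of the statements $I(X,Z,Y)$ such that $Z$ blocks all trails between $X$ and $Y$. This set is a model [GPP94, Lemma 2]. We call $T$ an *I-map* of $M$ if $M(T)\subseteq M$. It is an *embedded Bayesian network* of $M$ if, in addition, no edge can be deleted without losing this property.

To prove $M(T)\subseteq M$ it suffices to treat statements $I(a,Z,b)$ with single vertices $a$ and $b$. Indeed, in every model $I(X,Z,YW)$ is equivalent to the pair $I(X,Z,Y)$ and $I(X,ZY,W)$.

Let $h(M)$ be the least number of bidirected edges in an E-forest that is an I-map of $M$, with $h(M)=\infty$ if there is none.

Two smaller models are associated with a set $K\subsetneq U$. The *restriction* $M_K$ consists of the statements of $M$ that mention only $K$. The model $M_K^+$ is defined over $Ko$, where $o$ is a new vertex that stands for the whole set $U-K$. A statement belongs to $M_K^+$ if it belongs to $M$ once $o$ is replaced by $U-K$. Both satisfy Eqs. (1) through (4).

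## 3 Branches of Embedded Bayesian Trees

Let $T$ be an E-tree on $U$. Deleting a vertex $z$ leaves subtrees whose vertex sets we call the *branches at $z$*. A branch is an *in-branch* if the edge joining it to $z$ has an arrowhead at $z$, and an *out-branch* otherwise. The vertex $z$ is *sound* if

* (a) every out-branch $C$ at $z$ satisfies $I(C,z,U-Cz)$, and
* (b) the in-branches at $z$ are mutually independent.

The next lemma is a variant of Theorem 5 of [GPP94]. We prove it because we need this particular form.

**Lemma 2** *An E-tree is an I-map of $M$ if and only if all of its vertices are sound.*

**Proof.** The statements in (a) and (b) belong to $M(T)$, which proves necessity. For sufficiency, let $Z$ block the trail between $a$ and $b$ at a vertex $z$. If $z$ is a non-collider in $Z$, then an out-branch at $z$ contains exactly one of $a$ and $b$. So $I(a,Z,b)$ follows from (a) by Weak-union.

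Otherwise $z$ is a collider, and the set $D$ consisting of $z$ and its descendants misses $Z$. Deleting $D$ cuts $T$ into pieces, each of which is an in-branch at some $d\in D$. Order the pieces by the distance from $z$ to $d$, and consider a piece $F$ attached at $d$. An earlier piece is either another in-branch at $d$, or lies in the branch at $d$ that contains $z$. The latter is an in-branch because $d$ is a descendant of $z$. By (b), $F$ is independent of the union of the earlier pieces. Hence the pieces are mutually independent. They cover $Z$, and $a$ and $b$ lie in different pieces, so Weak-union gives $I(a,Z,b)$. □

Soundness of $z$ depends only on which sets are its in-branches and out-branches, and not on the edges inside them. A leaf is always sound. If $K$ spans a subtree $T[K]$ of an I-map $T$, then $T[K]$ is an I-map of $M_K$, because its branches are obtained by shrinking those of $T$.

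**Lemma 3** *Let $C$ be an out-branch at $p$ in an E-tree $T$, and suppose $I(C,p,U-Cp)$. If the vertices of $C$ are sound and $T[U-C]$ is an I-map of $M_{U-C}$, then $T$ is an I-map of $M$.*

**Proof.** At a vertex outside $Cp$, the branches of $T$ are those of $T[U-C]$, with $C$ added to the one that contains $p$. At $p$, they are those of $T[U-C]$ together with $C$. So each statement required for soundness outside $C$ is the hypothesis, or is a statement required in $T[U-C]$, or follows from these two by Absorption. □

The next two lemmas show that connected sets constrain *every* tree I-map. They take the place of faithfulness in our argument.

**Lemma 4** *Let the E-tree $T$ be an I-map, let $K$ be connected, and let $u\notin K$. If $u\perp K-y$ for some $y\in K$, then $K$ lies in a single branch at $u$.*

**Proof.** Suppose $K$ meets two or more branches. They cannot all be in-branches, because $K$ is connected. So an out-branch divides $K$ into nonempty parts $Y$ and $W$ with $I(Y,u,W)$. Name the parts so that $y\in W$. Then $Y\perp u$, and Contraction gives $Y\perp W$, a contradiction. □

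**Lemma 5** *Let $U$ be connected and let the E-tree $T$ be an I-map. If $z$ is an interior non-collider on the trail from $x$ to $w$, then $z$ and $w$ lie in the same component of $U-x$.*

**Proof.** An out-branch at $z$ contains exactly one of $x$ and $w$. Hence $U-z$ splits into sets $A\ni w$ and $B\ni x$ with $I(A,z,B)$. Let $K$ be the component of $U-x$ that contains $z$. By (F2), $A-K\perp (A\cap K)z$. Absorption gives $A-K\perp (A\cap K)zB$, so $A-K$ is a factor of $U$. Since $U$ is connected, $A-K$ is empty. □

We can now cut a component out of an I-map, even when other components hang from it.

**Lemma 6** *Let $U$ be connected, let the E-tree $T$ be an I-map, and let $K$ be a component of $U-x$ that lies in a single branch at $x$. Then $K$ spans a subtree. Let $y$ be its vertex nearest to $x$, and let $u$ follow $y$ on the trail to $x$. Form $T^K$ from $T[K]$ by adding the edge $y\to o$ if $y\to u$ in $T$, and the edge $o\to y$ otherwise. Then $T^K$ is an I-map of $M_K^+$.*

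**Proof.** Each vertex outside $Kx$ is independent of $K$. By Lemma 4 it lies on no trail between two vertices of $K$. By assumption the same is true of $x$. So $K$ spans a subtree.

The leaf $o$ is sound. Let $z\in K$, and let $B_0$ be the branch of $T$ at $z$ that contains $x$. Reading $o$ as $U-K$, we obtain the branches of $T^K$ at $z$ by moving $B-K$ into $B_0$, for every other branch $B$. No branch changes its type.

If $B_0$ or $B$ is an out-branch, then $B\subseteq K$ by Lemma 5, and nothing is moved from $B$. So the out-branches are unchanged, and sets are moved only between in-branches. By (F2), $B\cap K\perp B-K$ for each $B\ne B_0$. The new in-branches therefore arise from the old ones by splitting into factors and merging, and they remain mutually independent. □

Finally, the problem reduces to the connected case.

**Lemma 7** *We have $h(M)=\sum_K h(M_K)$, where $K$ ranges over the components of $U$. Every E-forest I-map of such an $M_K$ is a tree, and the union of one such tree for each $K$ is an embedded Bayesian network of $M$.*

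**Proof.** In an E-forest I-map, the vertex set of each tree is a factor. So a connected set lies in one tree. By Lemma 4, applied within that tree, each component $K$ of $U$ spans a subtree. This gives $h(M)\ge\sum_K h(M_K)$.

Conversely, let $I(a,Z,b)$ hold in a union of I-maps of the $M_K$, and let $K$ be the component containing $a$. If $b\notin K$, the statement follows from $K\perp U-K$ by Weak-union. If $b\in K$, then $I(a,Z\cap K,b)$ holds in $M$, and $K\perp U-K$ gives $I(a,(Z\cap K)b,Z-K)$. Contraction and Weak-union yield $I(a,Z,b)$. No edge can be deleted, since a connected set would then meet two trees. □

## 4 Splitting a Model at a Pivot

Throughout this section $U$ is connected and has at least two elements. For $K\subsetneq U$, a vertex $p\in K$ is

* a *tail port* of $K$ if $I(K-p,\,p,\,U-K)$;
* a *head port* of $K$ if $K-p\perp U-K$.

A vertex $x$ is a **pivot** if either $U-x$ is connected and has a tail port, or $U-x$ has several components and each has a port of some kind. This definition refers only to $M$.

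**Theorem 1** *If $h(M)<\infty$, then $M$ has a pivot.*

**Proof.** A singleton has a tail port, so we may assume $|U|\ge3$. Let the E-tree $T$ be an I-map. Contracting its bidirected edges leaves a directed acyclic graph, which has a childless vertex. Let $D$ be the set contracted to that vertex. No member of $D$ has a child in $T$. If $D$ is a singleton, let $x$ be its element. Otherwise let $x$ be a member of $D$ that is not a leaf, which exists because $|U|\ge3$.

All branches at $x$ are in-branches, so each component $K$ of $U-x$ lies in one of them. Take $y$ and $u$ as in Lemma 6. If $y\to u$, then $y$ is a tail port, because $y$ is sound in $T^K$.

Otherwise the trail from $x$ to $y$ has arrowheads at both ends. Its interior vertices lie outside $K$, so they are colliders by Lemma 5. Hence all its edges are bidirected, $y\in D$, and $y$ is childless. All branches at $y$ in $T^K$ are then in-branches, so $y$ is a head port.

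If $U-x$ is connected, then $x$ is a leaf. By the choice of $x$ we have $D=\{x\}$, so the edge at $x$ is $y\to x$, and $y$ is a tail port. □

A pivot need not be childless in a given I-map. We show next that it is nevertheless safe to split at any pivot.

Fix a pivot $x$. A component $K$ of $U-x$ is of *tail type* if it has a tail port, and of *head type* otherwise. Its *subproblem* is
$$N_K=\begin{cases}M_K&\text{if $K$ is of tail type,}\\ M_K^+&\text{if $K$ is of head type.}\end{cases}$$
The vertex set of $N_K$ is connected, because $K$ and $U$ are. It is smaller than $U$, because a component of head type is never the only component.

Consider the sets that are factors of $U-x$ both marginally and given $x$. The minimal nonempty ones partition $U-x$, and we call them *groups*. Each group is a union of components. A group $G$ is *reducible* if it contains a component $K$ of head type with $x\perp G-K$. In each reducible group we choose one such $K$ and call it the *leader*.

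**Theorem 2** *If a pivot $x$ has $s$ components of head type and $r$ reducible groups, then*
$$h(M)=s-r+\sum_K h(N_K),\tag{7}$$
*where $K$ ranges over the components of $U-x$.*

**Proof of the upper bound.** Suppose each $N_K$ has an E-tree I-map, and choose an optimal one.

If $K$ is of tail type, let $y_K$ be a tail port. By Lemma 3, adding the edge $y_K\to o$ gives an I-map of $M_K^+$. If $K$ is of head type, then it has a head port, so $o$ is a leaf by Lemma 4. Let $y_K$ be the neighbor of $o$. Their edge has an arrowhead at $y_K$, since otherwise $y_K$ would be a tail port.

Delete $o$ from each of these trees and join them as follows.

* If $K$ is a leader, add $x\to y_K$.
* Otherwise, let $t=y_L$ if the group of $K$ has a leader $L$, and let $t=x$ if it has none. Add $y_K\to t$ if $K$ is of tail type, and $y_K\leftrightarrow t$ if $K$ is of head type.

The result is an E-tree, and exactly $s-r$ of the added edges are bidirected. We check soundness.

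At $x$, the out-branches are groups and the in-branches are components of $U-x$. So $x$ is sound. At any $z\in K$, other than $y_L$ for a leader $L$, the branches and their types are those of the I-map of $M_K^+$. So $z$ is sound.

It remains to consider $y_L$, where $L$ leads a group $G$. The only change there is that the in-branch $U-L$ is split into in-branches, namely $U-G$ and the components contained in $G-L$. From $G-L\perp x$ and $I(G-L,\,x,\,U-Gx)$, Contraction gives $G-L\perp U-G$. By (F1) and (F2), all the new in-branches are factors of $U-L$. Hence $y_L$ is sound.

**Proof of the lower bound.** Let $T$ be any E-tree I-map of $M$. Assign each edge to its endpoint farther from $x$, and let $b_K$ count the bidirected edges assigned to vertices of $K$. Then $T$ has $\sum_K b_K$ bidirected edges.

*Components of tail type.* We show that $b_K\ge h(M_K)$. If $K$ lies in one branch at $x$, then it spans a subtree and the claim is immediate. Otherwise Lemma 4 shows that $Kx$ spans a subtree $S$. This is an I-map of $M_{Kx}$ with $b_K$ bidirected edges. We remove $x$ from $S$ without adding any.

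Let $p$ be a tail port of $K$. Suppose an out-branch $C$ at $x$ in $S$ avoids $p$, and let $x\to c$ be its edge. Put $W=K-Cp$. Soundness of $x$ and Weak-union give $I(C,xp,W)$, and the port gives $I(C,p,x)$. By Contraction, $I(C,p,xW)$. Replace $x\to c$ by $p\to c$. The branches at vertices of $C$ do not change, so by Lemma 3 we still have an I-map of $M_{Kx}$.

Repeat this until the branches at $x$ that avoid $p$ are all in-branches, say $H_1,\dots,H_l$. If $l=0$, delete the leaf $x$. If $l\ge1$, the branch containing $p$ must be an out-branch, because $K$ is connected. Let $x\to z$ be its edge. Delete $x$ and attach each $H_j$ to $z$ by an edge of the same kind as before. At $z$, the in-branch $xH_1\cdots H_l$ is replaced by the mutually independent in-branches $H_1,\dots,H_l$. At every other vertex, one branch merely loses $x$. So all vertices remain sound, and we have an I-map of $M_K$.

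*Components of head type.* Since $K$ has a head port, Lemma 4 places it in one branch at $x$. Take $y$ and $u$ as in Lemma 6. That lemma shows that $T[K]$ has at least $h(M_K^+)$ bidirected edges. The edge between $y$ and $u$ is also assigned to $K$. It is not $y\to u$, because $K$ has no tail port. If it is bidirected, then $b_K\ge h(N_K)+1$.

In the remaining case $u\to y$, and we call $K$ *exceptional*. It suffices to show that at most $r$ components are exceptional.

Let $K$ be exceptional. Since $u\notin K$, Lemma 5 forces $u=x$. Let $C$ be the out-branch at $x$ that contains $K$. Then $U-C$ is an in-branch at $y$. By Lemma 5, every vertex of $C-K$ lies in another in-branch at $y$. Therefore
$$C-K\perp U-C.\tag{8}$$
Thus $C-K$ is a factor of $U-Kx$, and by (F1) a factor of $U-x$. So $C$ is a factor of $U-x$. Being an out-branch, it is also a factor given $x$. Hence the group $G$ of $K$ is contained in $C$, and Eq. (8) gives $x\perp G-K$. This shows that $G$ is reducible.

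Distinct exceptional components contain distinct children of $x$. They therefore lie in distinct branches $C$, and so in distinct reducible groups. □

For an example, let $a,b,c,d$ each hold one of four bits that are uniform subject to even parity. Let $a$ and $b$ share one additional fair bit, and let $c$ and $d$ share another. Then $b$ is a pivot. Its components are $\{a\}$, of tail type, and $\{c,d\}$, of head type. They form one group, which is not reducible. Both subproblems have polytrees, so $h(M)=1$, and $a\to b\leftrightarrow c\leftarrow d$ is optimal.

Now remove the bit shared by $a$ and $b$. The same tree is still an embedded Bayesian network. However, the group has become reducible, and the construction returns a polytree in which $a$, $b$ and $d$ are parents of $c$.

## 5 Learning Embedded Bayesian Trees

Theorems 1 and 2 lead to an algorithm that never backtracks.

### The Pivot Algorithm

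**Input:** A model $M$ over $U$, accessible through tests.

**Output:** An E-forest I-map of $M$ with the fewest bidirected edges, or "FAIL" if no E-forest is an I-map.

Find the components of $U$, apply the following steps to the restriction of $M$ to each of them, and return the union of the results. Within the steps, $V$ is the vertex set of the current problem.

1. If $|V|=1$, return the single vertex.
2. For each $z\in V$, obtain the partition $\Pi_z$ of $V-z$ into components, and its partition $\Pi'_z$ into components given $z$.
3. Choose any pivot $x$. If there is none, stop with "FAIL".
4. Determine the types of the components of $V-x$, the groups, and the leaders.
5. Solve each subproblem $N_K$ recursively.
6. Join the resulting trees as in the proof of Theorem 2.

**Theorem 3** *For every model $M$ over $n$ variables, the Pivot Algorithm uses $O(n^2\log n)$ tests and polynomial time. It fails if and only if no E-forest is an I-map of $M$. Otherwise it returns an embedded Bayesian network of $M$ that is an E-forest with exactly $h(M)$ bidirected edges.*

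**Proof.** Correctness follows from Lemma 7 and Theorems 1 and 2, by induction on $|V|$.

We first count the calls. Give a problem the weight $w=|V|-1$. Its subproblems have total weight at most $w$, and each has weight less than $w$. By induction, a problem of weight $w\ge1$ leads to at most $2w-1$ calls of positive weight, itself included. So there are fewer than $2n$ such calls in all.

Step 3 needs no tests. A vertex $p$ is a head port of $K$ exactly when $K-p$ is a union of members of $\Pi_p$, and a tail port exactly when $K-p$ is a union of members of $\Pi'_p$. The groups are determined by $\Pi_x$ and $\Pi'_x$. Finding the leaders takes one test per component of head type, hence fewer than $2n$ tests overall.

It remains to bound the cost of Step 2. The initial calls compute at most $2n$ partitions. A subproblem $N_K$ inherits all but two of its partitions, as follows. Let $q=o$ if $K$ is of head type, and let $q$ be a tail port otherwise. Let $z\in K-q$, let $Z$ be $\emptyset$ or $\{z\}$, and let $A\subseteq K-zq$. Then $A$ is a factor, given $Z$, of the vertices of $N_K$ other than $z$ if and only if it is a factor of $V-z$ given $Z$. For head type this is the definition of $M_K^+$. For tail type it follows from Absorption and Decomposition.

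So each new partition at $z$ consists of the old members contained in $K-q$, together with one member holding everything else. Only $\Pi_q$ and $\Pi'_q$ must be computed afresh.

Altogether $O(n)$ partitions are computed, each with $O(n\log n)$ tests by Lemma 1. The vertices of any subproblem stand for disjoint subsets of $U$, so a test in a subproblem is a single test of $M$. All remaining work consists of polynomially many set operations. □

In particular, the algorithm returns a polytree whenever the distribution factorizes according to one. Since an intersection of models is a model, it also finds a common E-forest for several distributions whenever they have one.

## 6 Limiting the Number of Parents

The cost of storing a polytree depends on how many parents its vertices have, so one would like to minimize this number too. We show that doing so is intractable.

We build distributions from *layers*. A layer assigns a random coordinate to each variable; the coordinate is constant unless stated otherwise. Distinct layers are independent, and each variable is the tuple of its coordinates. A statement holds in the resulting distribution if and only if it holds in every layer, because conditional mutual information adds over layers. This product construction is taken from [GP93].

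Let $k\ge2$ and $m\ge1$. A *$(k,m)$-distribution* has the $n=k(m+2)+1$ variables $y$ and $b_i,c_i,u_{i1},\dots,u_{im}$ for $1\le i\le k$. Its layers satisfy the following conditions.

* There are $k$ *base layers*. In base layer $i$, the variables $b_i$ and $c_i$ hold independent fair bits, and every $u_{ij}$ holds their conjunction.
* There may be *extra layers*. In these, all $b_i$ and $c_i$ are constant.
* In every layer, $y$ holds the list of the coordinates of all the $u_{ij}$.

A *transversal* is a set that contains one variable $u_{ij}$ for each $i$.

**Lemma 8** *Every $(k,m)$-distribution has a polytree I-map. Moreover, the following are equivalent.*

1. *Some transversal is mutually independent.*
2. *Some polytree I-map has at most $k$ parents at each vertex.*
3. *Some E-forest I-map has at most $k$ arrowheads at each vertex.*

**Proof.** Make all $b_i$ and $c_i$ parents of $y$, and all $u_{ij}$ children of $y$. The parents are mutually independent and the children are functions of $y$. So this polytree is an I-map by Lemma 2.

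Suppose the transversal $\{v_1,\dots,v_k\}$ is mutually independent. Take the edges $b_i\to v_i$, $c_i\to v_i$ and $v_i\to y$, and make the remaining $u_{ij}$ children of $y$. The in-branches $\{b_i,c_i,v_i\}$ at $y$ are mutually independent in every layer, so $y$ is sound. The pair $b_i,c_i$ is related to the other variables only through its conjunction, which $v_i$ holds, and $b_i\perp c_i$. So $v_i$ is sound. Thus (1) implies (2), and clearly (2) implies (3).

Assume (3) and fix $i$. Both $b_i$ and $c_i$ are dependent on $y$, so each is joined to $y$ by a trail without colliders. An interior vertex $w$ of the first trail satisfies $I(b_i,w,y)$. In base layer $i$ this holds only if $w$ is one of $u_{i1},\dots,u_{im}$. The same applies to the second trail.

Let $w$ be the first vertex common to the two trails, going towards $y$. It is either $y$ or some $u_{ij}$, so $I(b_i,w,c_i)$ fails in base layer $i$. Hence $w$ is a collider on the trail between $b_i$ and $c_i$. If $w=y$, then $y$ receives two arrowheads from variables with index $i$. If $w\ne y$, then the trail from $b_i$, having no collider, continues from $w$ to $y$ as a directed path. In this case some $u_{ij}$ is a parent of $y$.

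Since $y$ has at most $k$ arrowheads, the second case occurs for every $i$. These $k$ parents form a transversal and lie in distinct in-branches at $y$, which proves (1). □

**Theorem 4** *Let $k\ge2$, $m\ge1$ and $n=k(m+2)+1$. Any algorithm that decides whether a distribution on $n$ variables has a polytree I-map with at most $k$ parents per vertex needs $m^k$ tests in the worst case. This holds even if the tests are chosen adaptively and a polytree I-map is supplied. For $m=4$ the bound is $2^{(n-1)/3}$.*

**Proof.** For each of the $m^k$ transversals $t$, let $L_t$ be the extra layer in which the members of $t$ hold bits that are uniform subject to even parity. In this layer $t$ is not mutually independent, and every other transversal is. Let $P$ be the $(k,m)$-distribution with all the layers $L_t$, and let $P_t$ be obtained from $P$ by omitting $L_t$. By Lemma 8, the answer is "no" for $P$ and "yes" for every $P_t$. The first polytree in the proof of that lemma is an I-map of all of them.

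A test distinguishes $P$ from $P_t$ only if $L_t$ is the sole layer in which its statement fails. So each test distinguishes $P$ from at most one $P_t$. An algorithm that makes fewer than $m^k$ tests on $P$ receives the same answers on some $P_t$, and it errs on one of the two. □

The variables in this proof have large domains. The problem is also hard for distributions with short descriptions.

**Theorem 5** *The problem of Theorem 4 is NP-hard for distributions given explicitly by layers with at most four outcomes each. For such distributions every test takes polynomial time.*

**Proof.** Tests can be evaluated one layer at a time. Given a 3-CNF formula with $k\ge2$ clauses, let $m=3$, and let $u_{ij}$ correspond to literal $j$ of clause $i$. For each pair of complementary literals in different clauses, add an extra layer in which the two corresponding variables share a fair bit. A transversal is mutually independent exactly when it contains no such pair. Such a transversal exists exactly when the formula is satisfiable. Lemma 8 completes the reduction. □

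## 7 Discussion

In [GPP94], positivity and well-representation serve two purposes: they make the skeleton unique, and they make it easy to find. Our results separate the two. Without the assumptions there may be exponentially many valid skeletons, but a valid tree with the fewest hidden variables can still be found efficiently. The price of non-uniqueness appears only with certain further demands, such as a limit on the number of parents.

Two limitations should be noted. First, like [GPP94], we work with I-maps. When bidirected edges are present, an I-map need not admit hidden variables that generate the distribution. So $h(M)$ is a lower bound on the number of hidden variables in any E-forest that does generate it, and the bound is attained when $h(M)=0$.

Second, our tests are exact and may involve all the variables. Tests of this size cannot be avoided in general, since $n$ bits of even parity look independent in every smaller test.

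We do not know the optimal number of tests. If each edge of a labeled tree carries its own fair bit, shared by its endpoints, then that tree is the only possible skeleton. There are $n^{n-2}$ such trees, so $(n-2)\log_2 n$ tests are necessary. This leaves a factor of order $n$ between the bounds.

## References

[AMGK21] S. Akbari, E. Mokhtarian, A. Ghassami and N. Kiyavash. Recursive causal structure learning in the presence of latent variables and selection bias. *NeurIPS*, 2021. arXiv:2110.12036.

[CG07] A. Chechetka and C. Guestrin. Efficient principled learning of thin junction trees. *NIPS*, 2007.

[CHM04] D. M. Chickering, D. Heckerman and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research* 5, 2004.

[CL68] C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory* 14, 1968.

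[CYBC24] D. Choo, J. Q. Yang, A. Bhattacharyya and C. L. Canonne. Learning bounded-degree polytrees with known skeleton. *ALT*, 2024. arXiv:2310.06333.

[Da99] S. Dasgupta. Learning polytrees. *UAI*, 1999.

[GA21] M. Gao and B. Aragam. Efficient Bayesian network structure learning via local Markov boundary search. *NeurIPS*, 2021. arXiv:2110.06082.

[GP93] D. Geiger and J. Pearl. Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics* 21, 1993.

[GPP90] D. Geiger, A. Paz and J. Pearl. Learning causal trees from dependence information. *AAAI*, 1990.

[GPP94] D. Geiger, A. Paz and J. Pearl. On testing whether an embedded Bayesian network represents a probability model. *UAI*, 1994. arXiv:1302.6809.

[HSS26] J. Harviainen, F. Sommer and M. Sorge. Exact and approximate algorithms for polytree learning. arXiv:2605.03622, 2026.

[NB04] M. Narasimhan and J. Bilmes. PAC-learning bounded tree-width graphical models. *UAI*, 2004.

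[Pe88] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[RP87] G. Rebane and J. Pearl. The recovery of causal poly-trees from statistical data. *UAI*, 1987.

[WGTAB24] Y. Wang, M. Gao, W. M. Tai, B. Aragam and A. Bhattacharyya. Optimal estimation of Gaussian (poly)trees. arXiv:2402.06380, 2024.
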